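\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zh}{\{0,\frac12\}}

\begin{document}
\title{Length and Rank of Primal Cutting-Plane Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask what can be proved about an integer program $\max\{c^Tx \colon Ax\le b,\ x \text{ integer}\}$ with the cuts that primal separation delivers. A cutting-plane proof that an integer point $\hat x$ is optimal is called primal if each of its cuts is tight at $\hat x$.

For 0/1 programs, we show that every proof by Gomory-Chv\'atal cuts can be turned into a primal one that is only polynomially longer. A primal proof by $\{0,1/2\}$-cuts exists if and only if $\hat x$ stays optimal when all inequalities with slack at least two are deleted. In that case polynomially many rounds suffice, and a polynomial simulation holds as well.

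Tightness does have a price. The largest number of rounds that primal proofs need in the $n$-dimensional 0/1 cube is $\Theta(n^2\log n)$, whereas the largest Chv\'atal rank is known to be $\Theta(n^2)$. With general integer variables, two unrestricted cuts can do the work of exponentially many primal ones, already in dimension three.

\keywords{Integer Programming \and Gomory-Chv\'atal Cuts \and \{0,1/2\}-Cuts \and Primal Separation \and Chv\'atal Rank}
\end{abstract}

\section{Introduction}

Consider a polytope $P=\{x\in\R^n\colon Ax\le b\}$ with $A\in\Z^{m\times n}$ and $b\in\Z^m$, its integer hull $P_I$, and an integer point $\hat x$ that maximizes an objective $c\in\Z^n$ over $P_I$. An inequality $a^Tx\le\delta$ with integer $a$ and $\delta$ is a Gomory-Chv\'atal cut for $P$ if $a^Tx<\delta+1$ throughout $P$ \cite{Gomory,Chvatal}. The $\zh$-cuts of Caprara and Fischetti \cite{CF} are the cuts $\lambda^TAx\le\lfloor\lambda^Tb\rfloor$ with $\lambda\in\zh^m$ and $\lambda^TA$ integer. We call $Ax\le b$ a \emph{0/1 system} if its rows include the box constraints $0\le x\le\one$.

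A \emph{cutting-plane proof} of the optimality of $\hat x$ is a finite sequence of inequalities, each a Gomory-Chv\'atal cut for the polytope given by $Ax\le b$ and its predecessors, such that $c^Tx\le c^T\hat x$ holds on the final polytope \cite{Chvatal,CCT}. Its \emph{length} is the number of cuts. It has $r$ \emph{rounds} if it splits into $r$ consecutive blocks so that each cut needs only $Ax\le b$ and earlier blocks. It is a \emph{$\zh$-proof} if each cut is a $\zh$-cut of the system formed by $Ax\le b$ and the preceding cuts.

The Chv\'atal rank of $P$ is the least number of rounds that suffices for all objectives. For $P\subseteq[0,1]^n$, Bockmayr, Eisenbrand, Hartmann, and Schulz \cite{BEHS} bounded it by $O(n^3\log n)$, and Eisenbrand and Schulz \cite{ES} by $O(n^2\log n)$. Rothvo\ss{} and Sanit\`a \cite{RS} found polytopes of rank $\Omega(n^2)$, and Del Pia \cite{DP} recently proved the matching upper bound $O(n^2)$. Little is lost by using only $\zh$-cuts. Gentile, Ventura, and Weismantel \cite{GVW} showed that iterating them yields $P_I$ when the variables have explicit bounds, and Buss and Clote \cite{BC} showed that, for 0/1 variables, division by two simulates arbitrary division with polynomial overhead.

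Primal cutting-plane algorithms restrict the cuts in another way: they keep an integer solution and add cuts that are tight at it. Young \cite{Young} and Glover \cite{Glover} gave finitely convergent algorithms of this kind; see Letchford and Lodi \cite{LL} for a later treatment. Finding a tight cut that a given fractional point violates is known as primal separation. Eisenbrand, Rinaldi, and Ventura \cite{ERV} proved that primal separation over a 0/1 polytope is polynomially equivalent to optimization. Brandl and Schulz \cite{BS} gave simple primal separation algorithms for $\zh$-cuts when each row, or each column, of $A$ has at most two odd entries. Their starting point is that a non-trivial tight $\zh$-cut combines tight rows with a single row of slack one \cite[Lemma~1]{BS}.

This very restrictive form raises the question of how much such cuts can prove when they are iterated. The equivalence in \cite{ERV} does not answer it, since there any tight inequality valid for $P_I$ may be used without being derived. We therefore study the following notion.

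\medskip
\noindent\textbf{Primal proofs and primal rank.} A cutting-plane proof of the optimality of $\hat x$ is \emph{primal} if all of its cuts are tight at $\hat x$. The \emph{primal rank} of $P$ at $\hat x$ is the least $r$ such that, for every objective maximized over $P_I$ at $\hat x$, there is a primal proof with at most $r$ rounds.
\medskip

A run of a pure primal algorithm that starts at an optimal solution is a primal proof. An ordinary proof can lower a bound step by step, or exclude a region far from $\hat x$. A primal proof cannot record such intermediate results. We are not aware of an earlier comparison of the length or rank of the two kinds of proof.

Our first contribution is that, for 0/1 programs, primal proofs are nevertheless short. Throughout, $\Delta$ bounds the absolute values of the entries of $A$, $b$, and $c$, and $\log$ is the binary logarithm.

\begin{theorem}\label{thm:length}
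Let $Ax\le b$ be a 0/1 system and $L=\log(2n\Delta)$. If the optimality of $\hat x$ has a cutting-plane proof of length $\ell$, then it has a primal proof of length $O(nL(\ell+mnL))$.
\end{theorem}

Tight $\zh$-cuts cannot involve rows of slack two or more. This turns out to be their only limitation.

\begin{theorem}\label{thm:half}
Let $Ax\le b$ be a 0/1 system, and let $\mathcal R$ be the subsystem of the rows with slack at most one at $\hat x$.
\begin{enumerate}
\item[(i)] The optimality of $\hat x$ has a primal $\zh$-proof if and only if $\hat x$ is optimal among the integer solutions of $\mathcal R$.
\item[(ii)] In that case, there is such a proof with $O(n(n+\log\Delta)^2)$ rounds.
\item[(iii)] If the optimality of $\hat x$ has a cutting-plane proof from $\mathcal R$ of length $\ell$, and $\Delta$ also bounds the numbers in its cuts, then there is a primal $\zh$-proof of length $O(n(m+n\ell)(n+\log\Delta)^2)$.
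\end{enumerate}
\end{theorem}

Our second contribution is the exact order of the primal rank in the cube. In view of \cite{RS,DP}, tightness raises the worst case by a factor $\Theta(\log n)$.

\begin{theorem}\label{thm:rank}
The largest primal rank of a rational polytope $P\subseteq[0,1]^n$ at one of its integer points is $\Theta(n^2\log n)$.
\end{theorem}

Finally, Section~\ref{sec:general} shows that Theorem~\ref{thm:length} fails for general integer variables.

\section{Short primal proofs for 0/1 programs}\label{sec:short}

Replacing a variable $x_j$ by $1-x_j$ preserves slacks and both kinds of cuts. In this section and the next we may thus assume that $\hat x=0$, at the cost of a factor $n+1$ in the bound on the right-hand sides. Then $b\ge0$ is the vector of slacks, and we have to prove $c^Tx\le0$. A \emph{primal cut} is an inequality $h^Tx\le0$ with $h\in\Z^n$ such that $h^Tx<1$ on the current polytope.

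Like \cite{SWZ,ES}, we approach the objective by bit scaling. A \emph{chain} is a sequence of integer vectors in which each member $h$, except the last, is followed by $2h$ (a \emph{doubling}) or by some $h+e_i$ (an \emph{increment}).

\begin{lemma}\label{lem:chain}
Let $d\in\Z^n\setminus\{0\}$ and $K=\lfloor\log\|d\|_\infty\rfloor+1$. There is a chain from a vector in $\{-1,0\}^n$ to $d$ with at most $nK$ increments, such that each member $h$ satisfies $\|h\|_\infty\le\|d\|_\infty+1$ and $2^kh\le d$ for some $k\in\{0,\dots,K\}$. With at most $n$ further increments, the chain can start at $-\one$.
\end{lemma}

\begin{proof}
The vector $\lfloor d/2^K\rfloor$ lies in $\{-1,0\}^n$ and is reached from $-\one$ by at most $n$ increments. Since $\lfloor d/2^k\rfloor-2\lfloor d/2^{k+1}\rfloor\in\{0,1\}^n$, one doubling and at most $n$ increments lead from $\lfloor d/2^{k+1}\rfloor$ to $\lfloor d/2^k\rfloor$. The vectors produced in this way lie between $\lfloor d/2^k\rfloor-\one$ and $\lfloor d/2^k\rfloor$.\qed
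\end{proof}

The main idea is to make an inequality $a^Tx\le\delta$ tight by multiplying its right-hand side by a variable $x_i$. Rounding still works after this change, because $x_i\le1$. The change would be harmless if $x_i$ were the largest coordinate of every feasible point. We arrange for this to hold up to an error term that is itself the slack of a tight inequality.

Call $z\in\Z^n$ \emph{dominating} if $x_j\le z^Tx$ holds on the current polytope for all $j\in[n]$. The vector $\one$ is dominating, and if $z$ is dominating, then so is $2z$. Fix an integer $p\ge1$, and let $-z$ run through the chain of Lemma~\ref{lem:chain} from $-\one$ to
\[
d=2^pc-\one .
\]
We will keep $z$ dominating, and only the increments require work. An increment replaces $z$ by $w=z-e_i$. At that moment we know that
\begin{equation}\label{eq:step}
w^Tx\ge0\qquad\text{and}\qquad x_j\le z^Tx=x_i+w^Tx\quad\text{for all } j\in[n].
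\end{equation}
Moreover, $-2^kw\le d$ for some $k\le K$, so $x\ge0$ implies
\begin{equation}\label{eq:strict}
\one^Tx\le 2^pc^Tx+2^kw^Tx .
\end{equation}
Thus $x_i$ is a largest coordinate on the face $w^Tx=0$, and the origin is the only integer point of that face. The task is to make $w$ dominating.

\subsection{Gomory-Chv\'atal cuts}

The next lemma serves to make the original rows tight.

\begin{lemma}\label{lem:top}
Let $Q\subseteq[0,1]^n$ be a polytope containing $0$, and let $g\in\Z^n\setminus\{0\}$. Suppose that $g^Tx\le0$ for all $x\in Q$ that have a coordinate equal to $1$. Then at most $n(\lfloor\log\|g\|_\infty\rfloor+1)$ primal cuts make $g^Tx\le0$ valid.
\end{lemma}

\begin{proof}
Follow the chain of Lemma~\ref{lem:chain} for $g$, keeping $h^Tx\le0$ valid for the current member $h$. This is clear at the start and after a doubling. For an increment, $(h+e_i)^Tx\ge1$ would force $x_i=1$, and hence $2^k(h+e_i)^Tx\le g^Tx\le0$, a contradiction. So $(h+e_i)^Tx\le0$ is a primal cut.\qed
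\end{proof}

We now replay the given proof once for every increment.

\begin{proof}[of Theorem \ref{thm:length}]
Let $p=\lceil\log(n+1)\rceil$, so that there are $O(nL)$ increments. Consider one of them. A \emph{tight copy} of an inequality $a^Tx\le\delta$ is an inequality
\begin{equation}\label{eq:copy}
a^Tx\le\delta x_i+\gamma\,w^Tx\qquad\text{with }\gamma\in\Z_{\ge0}.
\end{equation}

First, let $a^Tx\le\beta$ be a row of $Ax\le b$. If a point $x$ of the current polytope has a coordinate equal to $1$, then $z^Tx\ge1$, and so $a^Tx\le\beta z^Tx$. By Lemma~\ref{lem:top} with $g=a-\beta z$, we obtain the tight copy $a^Tx\le\beta x_i+\beta w^Tx$ with $O(nL)$ primal cuts.

Next, append $c^Tx\le0$ to the given proof as a last cut, and go through the cuts in order. For a cut $a^Tx\le\delta$, LP duality gives multipliers $\lambda_j\ge0$ for the rows and earlier cuts $a_j^Tx\le\delta_j$ such that $\sum_j\lambda_ja_j=a$ and $\sum_j\lambda_j\delta_j<\delta+1$. These inequalities already have valid tight copies, with coefficients $\gamma_j$. For $\gamma=\lceil\sum_j\lambda_j\gamma_j\rceil$, the current polytope satisfies
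\[
(a-\delta e_i-\gamma w)^Tx\le\Big(\sum\nolimits_j\lambda_j\delta_j-\delta\Big)x_i<1 .
\]
Hence \eqref{eq:copy} is a primal cut.

In the end $c^Tx\le\gamma w^Tx$ is valid for some $\gamma$. By \eqref{eq:strict}, $w^Tx=0$ now implies $x=0$. Therefore $x_j-w^Tx<1$ for every $j$, and $n$ primal cuts make $w$ dominating. The increment has cost $O(mnL+\ell)$ cuts.

At the end of the chain we have $z=\one-2^pc$ and $z^Tx\ge0$. Thus $2^pc^Tx\le n<2^p$, and $c^Tx\le0$ is a primal cut.\qed
\end{proof}

If basic multipliers are used, all numbers have polynomial encoding size, so the transformation takes polynomial time.

\subsection{$\zh$-cuts}

Since $\zh$-cuts depend on the system and not only on the polytope, we have to keep track of integer combinations. For $g,g'\in\Z^n$, call $g^Tx\le g'^Tx$ \emph{available} if $g-g'$ is a non-negative integer combination of the left-hand sides of those current inequalities whose right-hand side is $0$. Sums of available inequalities are available, and so is $x_j\ge0$. All cuts will come from part (a) of the following lemma.

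\begin{lemma}\label{lem:halve}
Let $u^Tx\le1$ be a row of $Ax\le b$, let $g\in\Z^n$, and let $N\ge1$ and $q\ge0$ be integers.
\begin{enumerate}
\item[(a)] If $2g^Tx\le u^Tx$ is available, one primal $\zh$-cut makes $g^Tx\le0$ available.
\item[(b)] If $0\le g^Tx$ and $u^Tx\le Ng^Tx$ are available, $\lceil\log N\rceil$ such cuts make $u^Tx\le g^Tx$ available.
\item[(c)] If $2^qg^Tx\le(2^q-1)x_i$ is available, $q$ such cuts make $g^Tx\le0$ available.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $2g-u=\sum_hn_hh$ with $n_h\in\Z_{\ge0}$, where the $h^Tx\le0$ are current inequalities. Give the multiplier $\frac12$ to $u^Tx\le1$ and to the inequalities with $n_h$ odd. The resulting cut is $(g-\sum_h\lfloor n_h/2\rfloor h)^Tx\le0$, which makes $g^Tx\le0$ available.

(b) Raise $N$ to the next power of two. While $N>1$, apply (a) to the vector $u-\frac N2g$, which halves $N$.

(c) If $q\ge1$, apply (a) to the vector $2^{q-1}g-(2^{q-1}-1)e_i$ and the row $x_i\le1$. This lowers $q$ by one.\qed
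\end{proof}

We follow the same chain as before. For part (ii), an increment is handled by excluding the 0/1 points with $x_i=1$ individually and then eliminating one coordinate per round. For part (iii), we replay the given proof and replace each divisor by a power of two, an idea of Buss and Clote \cite{BC}.

\begin{proof}[of Theorem \ref{thm:half}]
Suppose that a primal $\zh$-proof exists. All right-hand sides are non-negative, so a cut with right-hand side $0$ involves no row with right-hand side at least $2$. By induction, all cuts are valid for the integer solutions of $\mathcal R$. By LP duality, $c^Tx\le0$ is a non-negative combination of cuts and of rows with right-hand side $0$, so it is valid for these solutions too. This is the necessity in (i). Sufficiency follows from (ii).

For (ii) and (iii), let $p=n$ and now write $L=n+\log\Delta$. There are $O(nL)$ increments. We require of a dominating $z$ that all inequalities $x_j\le z^Tx$ be available. This holds for $\one$, is preserved by doubling, and makes \eqref{eq:step} available. Inequality \eqref{eq:strict} is available as well.

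At the end of the chain, $2^jc^Tx\le x_1+\dots+x_j$ is available for $j=n$. Lemma~\ref{lem:halve}(a), applied to $2^{j-1}c-e_1-\dots-e_{j-1}$ and the row $x_j\le1$, passes from $j$ to $j-1$. So $n$ further cuts prove $c^Tx\le0$, and it remains to handle an increment.

Since $0\le x_j\le z^Tx$ is available, so is
\begin{equation}\label{eq:crude}
g^Tx\le\|g\|_1\,z^Tx\qquad\text{for every } g\in\Z^n .
\end{equation}
Hence, for each row $a^Tx\le\beta$ of $\mathcal R$, we can make
\begin{equation}\label{eq:rows}
a^Tx\le\beta\,z^Tx
\end{equation}
available. For $\beta=0$ there is nothing to do, and for $\beta=1$ Lemma~\ref{lem:halve}(b) takes $O(L)$ cuts. Different rows can be treated in parallel.

It now suffices to make
\begin{equation}\label{eq:goal}
x_i\le N\,w^Tx
\end{equation}
available for some $N\ge1$. Indeed, by Lemma~\ref{lem:halve}(b), $\lceil\log N\rceil$ cuts then give $x_i\le w^Tx$. With \eqref{eq:step} we get $x_j\le2w^Tx$, and one more round of $n$ cuts makes $w$ dominating.

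\smallskip
\emph{Part (ii).} Let $v\in\{0,1\}^n$ with $v_i=1$. Define linear forms $y^v_j=x_j$ if $v_j=0$ and $y^v_j=z^Tx-x_j$ if $v_j=1$, and let $Y^v=\sum_jy^v_j$. Each $y_j^v\ge0$ is available, and $y^v_i=w^Tx$. Because $v_jz^Tx-x_j=\pm y^v_j$, the inequality
\begin{equation}\label{eq:point}
(a^Tv)\,z^Tx\le a^Tx+\|a\|_\infty Y^v
\end{equation}
is available for every $a\in\Z^n$.

If $v$ violates a row $a^Tx\le\beta$ of $\mathcal R$, then \eqref{eq:rows} and \eqref{eq:point} give $z^Tx\le\|a\|_\infty Y^v$. Otherwise $c^Tv\le0$, so $w^Tv\ge1$ by \eqref{eq:strict}, and \eqref{eq:point} with $a=w$ gives $z^Tx\le(\|w\|_\infty+1)Y^v$. In both cases, since $x_i\le z^Tx$, Lemma~\ref{lem:halve}(b) makes $x_i\le Y^v$ available in $O(L)$ rounds, for all $v$ in parallel. This is the case $J=[n]\setminus\{i\}$ of
\begin{equation}\label{eq:clause}
x_i\le\sum_{j\in J}y^v_j+(n-|J|)\,w^Tx\qquad\text{for all } v\in\{0,1\}^n \text{ with } v_i=1 .
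\end{equation}

Suppose that \eqref{eq:clause} is available for $J$, and let $l\in J$. Add the inequalities for two vectors $v$ that differ only in coordinate $l$. Their forms $y_l^v$ sum to $x_i+w^Tx$. Adding $0\le w^Tx$ as well, we obtain
\[
2\Big(x_i-\sum_{j\in J\setminus\{l\}}y^v_j-(n-|J|+1)\,w^Tx\Big)\le x_i .
\]
By Lemma~\ref{lem:halve}(a), one round yields \eqref{eq:clause} for $J\setminus\{l\}$. After $n-1$ rounds we have \eqref{eq:goal} with $N=n$. So an increment takes $O(L)$ rounds, and the total is $O(nL^2)$.

\smallskip
\emph{Part (iii).} Append $c^Tx\le0$ to the given proof as a last cut. By \eqref{eq:rows}, all rows of $\mathcal R$ have available tight copies \eqref{eq:copy} with $\gamma=1$. Suppose that all inequalities $a_j^Tx\le\delta_j$ preceding a cut $a^Tx\le\delta$ have available tight copies with a common $\gamma\ge1$. A basic optimal dual solution and Cramer's rule give integers $\mu\ge1$ and $\mu_j\ge0$ with $\mu+\sum_j\mu_j\le2^{O(nL)}$ and
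\[
\sum\nolimits_j\mu_ja_j=\mu a,\qquad \sum\nolimits_j\mu_j\delta_j\le\mu\delta+\mu-1 .
\]
Put $g=a-\delta e_i$, $D=\|g\|_1$, and $\Gamma=\gamma\sum_j\mu_j$. The tight copies and \eqref{eq:crude} show that
\[
\mu\,g^Tx\le(\mu-1)x_i+\Gamma w^Tx\qquad\text{and}\qquad g^Tx\le Dx_i+Dw^Tx
\]
are available. Let $q$ be minimal with $2^q\ge\mu^2(D+1)$, and write $2^q=s\mu+r$ with $0\le r<\mu$. Then $rD<s\le2^q$. Add $s$ times the first inequality and $r$ times the second. On the right, $x_i$ has the coefficient $s(\mu-1)+rD<2^q$, and $w^Tx$ has the coefficient $s\Gamma+rD\le2^q\gamma'$, where $\gamma'=\Gamma+\gamma$. Hence
\[
2^q(g-\gamma'w)^Tx\le(2^q-1)x_i
\]
is available. By Lemma~\ref{lem:halve}(c), $q=O(nL)$ cuts give a tight copy of $a^Tx\le\delta$. We continue with $\gamma'\le2^{O(nL)}\gamma$ as the common coefficient.

Finally, $c^Tx\le\gamma w^Tx$ is available with $\log\gamma=O((\ell+1)nL)$, and \eqref{eq:strict} gives \eqref{eq:goal} with $N=2^p\gamma+2^k$. As $m\ge2n$, an increment costs $O((m+n\ell)L)$ cuts, and the total is $O(n(m+n\ell)L^2)$.\qed
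\end{proof}

In many formulations no row ever has slack above one, so that $\mathcal R$ is the whole system.

\begin{corollary}
For the standard formulations of set packing and vertex cover, and for all 0/1 programs whose constraints other than the bounds are equations, primal $\zh$-proofs of optimality polynomially simulate arbitrary cutting-plane proofs.
\end{corollary}

Our $\zh$-proofs may contain cuts that remove no point and matter only through their parities. This cannot be avoided: if all rows other than the box constraints consist of even numbers, then every $\zh$-cut of the first round is redundant.

\section{The primal rank in the 0/1 cube}

\subsection{The upper bound}

For unrestricted cuts, the following bound is due to Del Pia \cite[Corollary~4]{DP}, who refined the induction of \cite{ES} by making progress on faces of all dimensions at once. We use the same scheme. With a chain that stays below $c$, and with only the faces through the origin, all cuts are tight.

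\begin{proposition}\label{prop:upper}
If $P\subseteq[0,1]^n$ and $c\ne0$, then the optimality of $\hat x$ has a primal proof with at most $2n(\lfloor\log\|c\|_\infty\rfloor+2)$ rounds.
\end{proposition}

\begin{proof}
For $S\subseteq[n]$, let $E_S=\{x\colon x_j=0\text{ for all }j\notin S\}$. Suppose that $g\in\Z^n$ satisfies $g^Tx<1$ on $Q\cap E_S$, where $Q\subseteq[0,1]^n$ is a polytope. Then $g^Tx-N\sum_{j\notin S}x_j<1$ at all vertices of $Q$ if the integer $N$ is large. So one primal cut for $Q$ enforces $g^Tx\le0$ on $E_S$; this is the usual lifting from a face \cite{Schrijver}.

Take the chain of Lemma~\ref{lem:chain} for $c$. Let $h_0\le0$ be its first member and $h_t$ the result of the $t$-th increment, for $t=1,\dots,s$. Then $c$ is a positive multiple of $h_s$, and every $h_t^Tx\le0$ is valid for $P_I$. Writing $Q_r$ for the polytope after $r$ rounds, we choose the cuts so that
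\[
h_t^Tx\le0\quad\text{on } Q_{2(t+|S|)}\cap E_S\qquad\text{for all $t$ and $S$.}
\]

This is trivial if $t=0$ or $S=\emptyset$. Otherwise, let $r=2(t+|S|-1)$ and use induction on $t+|S|$. On $Q_r\cap E_S$ we have $h_{t-1}^Tx\le0$, and thus $h_t^Tx\le1$. For $j\in S$, the equation $h_t^Tx-x_j=1$ would force $x\in E_{S\setminus\{j\}}$, where $h_t^Tx\le0$. So round $r+1$ can enforce $h_t^Tx\le x_j$ on $E_S$ for all $j\in S$. A point of $Q_{r+1}\cap E_S$ with $h_t^Tx\ge1$ would then be the incidence vector of $S$, contradicting the validity of $h_t^Tx\le0$ for $P_I$. So round $r+2$ can enforce $h_t^Tx\le0$ on $E_S$.

The case $t=s$ and $S=[n]$ gives a proof with $2(s+n)$ rounds.\qed
\end{proof}

By Cramer's rule, the cone generated by the 0/1 points of $P$ is described by finitely many inequalities $c^Tx\le0$ with $c\in\Z^n$ and $\|c\|_\infty\le n!$. Running their proofs in parallel shows that the primal rank is $O(n^2\log n)$.

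\subsection{The lower bound}

As Rothvo\ss{} and Sanit\`a \cite{RS} do, we add one fractional point to a knapsack-type set and follow the segment from this point to the center of the cube. If a round can shorten the segment only by a factor $1-O(1/n)$, then $\Omega(n\log\|c\|_\infty)$ rounds are needed. Their objective is partly random and has entries of $\Theta(n)$ bits. We need $\Theta(n\log n)$ bits, which by \cite{DP} cannot work for unrestricted cuts.

To exploit tightness, we let every coefficient of $c$ occur with both signs. A primal cut that has little slack at the center must then give opposite coefficients to almost all such pairs. An erasure code will force these coefficients to agree with a multiple of $c$.

We need two ingredients. Alon and V\~u \cite{AV} proved that there are invertible 0/1 matrices of order $\nu$ whose inverse has an entry of absolute value $\nu^{(1/2+o(1))\nu}$. The other ingredient is the standard unique-neighbor property behind expander codes \cite{SS}. Let $\kappa=2^{-20}$, and let $N$ be large and even.

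\begin{lemma}\label{lem:expander}
There is a matrix $H\in\{0,1\}^{N/2\times N}$ with eight ones per column and the following property. Every set $B$ of at most $\kappa N$ columns has an ordering $i_1,\dots,i_{|B|}$ such that each set
\[
F_t=\{j\colon H_{j,i_t}=1\text{ and }H_{j,i_1}=\dots=H_{j,i_{t-1}}=0\}
\]
has at least five elements.
\end{lemma}

\begin{proof}
Choose the columns independently and uniformly. Reveal the $8s$ ones of $s$ given columns successively. Each falls into a row that was met before with probability at most $16s/N$. If the columns meet at most $6s$ rows, this happens at least $2s$ times. Since
\[
\sum_{1\le s\le\kappa N}\binom Ns2^{8s}\Big(\frac{16s}N\Big)^{2s}\le\sum_{s\ge1}(2^{16}e\kappa)^s<1 ,
\]
there is an $H$ in which any $s$ columns, $1\le s\le\kappa N$, meet more than $6s$ rows. More than $4s$ of these rows are then met exactly once, so one of the columns has at least five rows to itself. Put such a column of $B$ last, and repeat with the others.\qed
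\end{proof}

\begin{lemma}\label{lem:rigid}
For $n=18N$ there is a vector $c\in\Z^n$ with $c^T\one=0$ and largest entry $C\ge2^{\Omega(N\log N)}$ that has the following property. Let $X=\{x\in\{0,1\}^n\colon c^Tx=0\}$. If $h\in\Z^n$ satisfies $h^Tx\le0$ on $X$ and $-h^T\one\le\kappa N$, then $h\le\theta c$ for some $\theta\in\Z$.
\end{lemma}

\begin{proof}
\emph{Construction.} The real kernel of $H$ has dimension $\nu\ge N/2$. Choose $I\subseteq[N]$ such that it projects bijectively onto $\R^I$. Let $M$ be a matrix of Alon and V\~u with columns indexed by $I$, and let $M^{-1}e_1$ contain the large entry. Obtain $G$ from $M$ by deleting the first row and adding zero columns outside $I$.

The common kernel of $H$ and $G$ is a rational line. Let $\alpha\in\Z^N$ span it and have coprime entries. Then $M\alpha_I$ is a non-zero integer multiple of $e_1$, and so $\|\alpha\|_\infty\ge2^{\Omega(N\log N)}$. Introduce variables $x^+_{ik}$ and $x^-_{ik}$ for $i\in[N]$ and $k\in[9]$, and let $c$ have the entry $\alpha_i$ at $x^+_{ik}$ and the entry $-\alpha_i$ at $x^-_{ik}$.

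Call $u\in\Z^N$ a \emph{relation} if $\alpha^Tu=0$ and $\|u\|_\infty\le9$. A relation is \emph{represented} by a point of $X$ as follows. For each $i$, set to one any $|u_i|$ of the variables with index $i$ and with the sign of $u_i$, and set all other variables to zero.

\smallskip
\emph{Most pairs have opposite coefficients.} Let $h$ be as in the statement. The point whose only ones are $x^+_{ik}$ and $x^-_{il}$ lies in $X$, so $h^+_{ik}+h^-_{il}\le0$ for all $k$ and $l$. Let $B$ be the set of indices $i$ with $\sum_k(h^+_{ik}+h^-_{ik})<0$. Then $|B|\le-h^T\one\le\kappa N$.

For $i\notin B$ all the sums $h^+_{ik}+h^-_{il}$ vanish, so there is an integer $g_i$ with $h^+_{ik}=g_i=-h^-_{ik}$ for all $k$. Order $B$ as in Lemma~\ref{lem:expander} and pick rows $j_t\in F_t$. Define integers $g_{i_t}$ for $t=|B|,\dots,1$ by the equations $(Hg)_{j_t}=0$. Evaluating $h$ at representatives of $u$ and of $-u$ shows that
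\begin{equation}\label{eq:orth}
g^Tu=0\qquad\text{for every relation $u$ with } u_B=0 .
\end{equation}

\emph{A repair procedure.} Let $f\in\{0,\pm1\}^B$, and let $y\in\{0,\pm1\}^{N/2}$ satisfy $(H^Ty)_{i_\tau}=f_{i_\tau}$ for $\tau=1,\dots,t$, where $t\ge0$. We claim that $y$ can be changed on $F_{t+1}\cup\dots\cup F_{|B|}$, keeping its entries in $\{0,\pm1\}$, so that $(H^Ty)_B=f$.

Indeed, take $\tau=t+1,\dots,|B|$ in turn. Column $i_\tau$ has at most three ones outside $F_\tau$. So the entries of $y$ on $F_\tau$ have to add up to an integer of absolute value at most four, which is possible as $|F_\tau|\ge5$. Changing them does not affect the earlier columns. Note that $H^Ty$ is always a relation, with $\|H^Ty\|_\infty\le8$.

\smallskip
\emph{The vector $g$ is a multiple of $\alpha$.} If row $j$ of $H$ vanishes on $B$, then $(Hg)_j=0$ by \eqref{eq:orth}. Every other row lies in some $F_t$, and we use downward induction on $t$. For $j\in F_t\setminus\{j_t\}$, the vector $y=e_j-e_{j_t}$ satisfies $(H^Ty)_{i_\tau}=0$ for all $\tau\le t$. Repair it with $f=0$. Since $Hg$ vanishes at $j_t$ and on all later sets $F_\tau$, \eqref{eq:orth} gives $(Hg)_j=y^THg=0$. Hence $Hg=0$.

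For a row $a^T$ of $G$, repair $y=0$ with $t=0$ and $f=a_B$. Then $u=a-H^Ty$ is a relation with $u_B=0$, so $g^Ta=g^Tu=0$. Thus $Gg=0$ as well, and $g=\theta\alpha$. As $g$ is integer and the entries of $\alpha$ are coprime, $\theta\in\Z$.

\smallskip
\emph{The remaining coefficients.} We have shown that $h-\theta c$ vanishes at all variables whose index is not in $B$. Fix a variable $x^\pm_{ik}$ with $i\in B$. Repairing $y=0$ with $f=\pm e_i$ gives a relation $H^Ty$. It has a representative $x\in X$ in which the fixed variable is the only non-zero one with index in $B$. The corresponding entry of $h-\theta c$ therefore equals $(h-\theta c)^Tx=h^Tx\le0$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:rank}]
Only the lower bound remains. Take $c$, $C$, and $X$ from Lemma~\ref{lem:rigid}, with $c_1=C$, and define
\[
x(\varepsilon)=\tfrac12\one+\varepsilon e_1,\qquad P=\operatorname{conv}\big(X\cup\{x(\tfrac14)\}\big),\qquad\rho=\frac{\kappa N}{\kappa N+2}.
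\]
Then $P\cap\Z^n=X$, the origin is optimal, and $c^Tx(\varepsilon)=\varepsilon C$. As $0,\one\in X$, the center $\frac12\one$ is never cut off.

Suppose that the current polytope contains $x(\varepsilon)$, where $\varepsilon C\ge\kappa N+1$. By convexity it contains $x(\rho\varepsilon)$, and we claim that this point survives the next round. Let $h^Tx\le0$ be a primal cut and $\sigma=-h^T\one$. The cut is valid on $X$, and $h^Tx(\varepsilon)<1$. If $\sigma>\kappa N$, then
\[
h^Tx(\rho\varepsilon)=\rho\,h^Tx(\varepsilon)-(1-\rho)\frac\sigma2<\rho-(1-\rho)\frac{\kappa N}2=0 .
\]
If $\sigma\le\kappa N$, then $\theta c-h\ge0$ for some integer $\theta$, and the entries of this vector add up to $\sigma$. Hence $1>h^Tx(\varepsilon)\ge\theta\varepsilon C-\kappa N$, which excludes $\theta\ge1$. It follows that $h^Tx(\rho\varepsilon)\le\theta\rho\varepsilon C\le0$. This proves the claim.

Consequently, a point with positive objective value survives $t+1$ rounds whenever $\rho^tC\ge4(\kappa N+1)$. Since $\ln(1/\rho)\le2/(\kappa N)$, every primal proof has at least
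\[
\frac{\kappa N}2\,\ln\frac{C}{4(\kappa N+1)}=\Omega(n^2\log n)
\]
rounds. For other values of $n$, add fewer than $36$ coordinates that are fixed to zero.\qed
\end{proof}

\section{General integer variables}\label{sec:general}

If all unit vectors in some coordinates are feasible, then every cut that is tight at the origin has non-positive coefficients in those coordinates. Such cuts can remove a long increasing path of fractional points only from one end.

\begin{theorem}\label{thm:general}
For all positive integers $k$ and $u$, there is an integer program over $[0,u]^{2k}\times[0,1]$, with two further inequalities and coefficients of order $ku$, such that the optimality of the origin has a cutting-plane proof of length two, but every primal proof has at least $2ku$ rounds.
\end{theorem}

\begin{proof}
Let $U=ku$ and $f(x)=x_1-x_2+\dots+x_{2k-1}-x_{2k}$. Maximize $y$ over the integer points $(x,y)\in[0,u]^{2k}\times[0,1]$ with
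\[
2f(x)+(2U-1)y\le2U,\qquad -2f(x)+(2U+1)y\le2U .
\]
For $y=0$ these inequalities hold on the whole box, and for $y=1$ they say that $f(x)=\frac12$. The first one and $y\le1$ yield the cut $f(x)+Uy\le U$. Adding twice this cut to the second one gives $(4U+1)y\le4U$, and hence the cut $y\le0$.

Now define $v_0=0,v_1,\dots,v_{2U}=u\one$ by raising the coordinates $1,\dots,2k$ cyclically, one unit at a time. The values $f(v_t)$ alternate between $0$ and $1$. So for $q_t=(v_t+v_{t+1})/2$, the point $(q_t,1)$ lies in the linear relaxation. We claim that it survives $t$ primal rounds. The case $t=2U-1$ proves the theorem.

Let $t\ge1$, and let $\eta y-r^Tx\le0$ be a cut from the first $t$ rounds. The points $(e_j,0)$ are feasible, so $r\ge0$. By induction, $(q_{t-1},1)$ belongs to the polytope from which the cut was derived, so $\eta-r^Tq_{t-1}<1$. Since $q_{t-1}\le v_t$, the integer $\eta-r^Tv_t$ is at most $0$. Since $v_t\le q_t$, the point $(q_t,1)$ satisfies the cut.\qed
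\end{proof}

For $k=1$, the bound is exponential in the encoding size, in dimension three. For $u=1$, it shows that even in $[0,1]^n$ a proof of length two may have to grow to length $n-1$.

If $\hat x$ is interior to the variable bounds, a primal proof need not exist at all. The square with vertices $\pm(1,\frac12)$ and $\pm(-\frac12,1)$ contains no integer point but the origin. For $h\in\Z^2\setminus\{0\}$, the numbers $h_1+\frac12h_2$ and $h_2-\frac12h_1$ lie in $\frac12\Z$, and their squares add up to at least $\frac54$. Hence $h^Tx\ge1$ at some vertex, and there is no non-zero primal cut.

\section{Conclusion}

For 0/1 programs, requiring all Gomory-Chv\'atal cuts to be tight at the optimum costs at most a polynomial factor in length, and a logarithmic factor in the worst-case rank. Our simulations start from a given proof, so they do not tell a primal algorithm which cut to select.

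Two questions remain. The factor by which Theorem~\ref{thm:length} multiplies $\ell$ is $O(n\log(n\Delta))$, and we do not know whether the logarithm is needed. It is also natural to ask whether Theorem~\ref{thm:half} extends to cuts with multipliers in $\{0,\frac1k,\dots,\frac{k-1}k\}$, with $\mathcal R$ consisting of the rows of slack less than $k$.

\end{document}
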